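# A short proof for Markov blanket discovery in positive-unlabelled and semi-supervised data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sechidis & Brown showed that, when positive examples are labelled completely at random, treating every unlabelled example as negative preserves all conditional independences between the features and the target. We prove this theorem in three sentences, with no auxiliary lemma: labelling multiplies the class posterior by a positive constant, and this cannot change which variables it depends on. One change of variable then gives their companion theorem on the loss of power. It also shows that their correction factor for the conditional test is false as stated, and yields a corrected formula with an explicit error bound.

**Keywords:** Markov blanket; Conditional independence; Positive unlabelled; Semi supervised; Mutual information

## 1 Introduction

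A Markov blanket of a target $Y$ is a set of features that leaves the other features with nothing more to say about $Y$. Blankets are found by testing conditional independence, which appears to require the labels. The main theorem of Sechidis & Brown [7, Theorem 1] removes this requirement: the indicator $S_P$ of being a *labelled positive* has the same conditional independences with the features as $Y$. Their Theorems 2 and 3 concern the cost of this substitution.

After the background (Sections 2 and 3), Section 4 proves the main theorem and Theorem 2 at full strength, together with a corrected Theorem 3. Section 5 transfers the results to semi-supervised data, and Section 6 shows why the correction is needed. Theorems are numbered as in [7].

A toy network $X\to Y\leftarrow Z$ shows the idea. Let $X$ and $Z$ be independent fair bits, fix $0<\varepsilon<1/4$, and label each positive example with probability $1/2$. The second row of Table 1 is half of the first, so equal entries stay equal and unequal entries stay unequal. Labelling therefore neither creates nor removes a dependence on $X$.

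**Table 1:** Posteriors of the target and its surrogate in the toy network.

| $(x,z)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $p(y^+\mid x,z)$ | $1/4$ | $1/4$ | $3/4-\varepsilon$ | $3/4+\varepsilon$ |
| $p(s_P^+\mid x,z)$ | $1/8$ | $1/8$ | $3/8-\varepsilon/2$ | $3/8+\varepsilon/2$ |

## 2 Background: Markov blanket

Let $\mathbf X$ be the vector of all features, taken to be categorical as in [7], and let $Y\in\{y^+,y^-\}$ with $0<p(y^+)<1$. Throughout, $X$ is a feature or a set of features, and $\mathbf Z$ is another set, possibly empty. We condition only on values of positive probability. A set $\mathbf Z$ is a *Markov blanket* of $Y$ if $(\mathbf X\setminus\mathbf Z)\perp\!\!\!\perp Y\mid\mathbf Z$.

**Conditional independence:** The relation $X\perp\!\!\!\perp Y\mid\mathbf Z$ says that the law of $Y$ given $(x,\mathbf z)$ depends only on $\mathbf z$. A binary law is determined by one number, so this says that $p(y^+|x,\mathbf z)$ is a function of $\mathbf z$ alone.

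**Mutual information:** Let $d(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$, with $0\ln0=0$ and $d(a,a)=0$. By definition,

$$I(X;Y|\mathbf Z)=\sum_{x,\mathbf z}p(x,\mathbf z)\,d\big(p(y^+|x,\mathbf z),\,p(y^+|\mathbf z)\big).\tag{1}$$

Integrating $\frac at-\frac{1-a}{1-t}=\frac{a-t}{t(1-t)}$ from $b$ to $a$ gives

$$d(a,b)=\int_{\min(a,b)}^{\max(a,b)}\frac{|a-t|}{t(1-t)}\,dt\tag{2}$$

whenever $0<b<1$ or $a=b$. This covers every term of (1), since $p(y^+|\mathbf z)\in\{0,1\}$ forces $p(y^+|x,\mathbf z)=p(y^+|\mathbf z)$.

**Power:** Following [7], we measure the power of the $G$-test on $N$ examples by its non-centrality parameter $\lambda_{G(X;Y|\mathbf Z)}=2NI(X;Y|\mathbf Z)$; see [1] for the underlying asymptotics. All of these notions apply to any binary variable in place of $Y$.

## 3 Background: Partially-labelled data

### 3.1 Positive-unlabelled and semi-supervised data

In positive-unlabelled (PU) data, only positives can be labelled. The variable $S_P$ equals $s_P^+$ on labelled positives and $s_P^-$ otherwise. The *selected completely at random* assumption [4] is

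$$p(s_P^+|\mathbf x,y^+)=c\quad\text{for all }\mathbf x.\tag{3}$$

Some positives are labelled and some are not, so $0<c<1$. This is implicit in [7]: at $c=0$ the surrogate is constant, and at $c=1$ it is $Y$ itself.

In semi-supervised (SS) data, positives are labelled with probability $c_P\in(0,1)$ and negatives with probability $c_N\in(0,1)$, whatever their features. A second surrogate $S_N$ indicates the labelled negatives.

### 3.2 Earlier approaches

That misclassification independent of the other variable preserves the size of an independence test, at a cost in power, goes back to Bross [3] and Assakul & Proctor [2]. Neuhaus [5] studied the corresponding loss of efficiency in binary regression. Sechidis et al. [9] treated the unconditional test in PU data, and Sechidis & Brown [7, 8] the conditional test.

The simplest earlier proof of the main theorem that we know is that of Sechidis & Brown. We describe it from memory, as the supplement to [7] and the appendix of [8] were not available to us. It works with the law of the *feature given the label*. A lemma first derives $p(x|s_P^+,\mathbf z)=p(x|y^+,\mathbf z)$ by Bayes' rule. The factorisation of the joint law is then transferred for the positive class, and from there for the negative class.

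We work with the law of the *label given the features*. This removes the lemma, the inversion and both factorisation checks. It also avoids conditioning on $(y^+,\mathbf z)$, which can have probability zero.

The ingredients are not new. The proportionality of posteriors is due to Elkan & Noto [4, Lemma 1], and we derive it within the proof. The step from it to Theorem 1 is short enough that it may be folklore, although we have not seen it written down. Formula (2) is the quasi-likelihood form of the binomial deviance [10]. A recent preprint [6, Section 3.3] notes that coding unknown labels as negative retains at most a fraction $c$ of their information, and the proof of Theorem 2 gives the conditional form of that bound.

## 4 Markov blanket discovery in positive-unlabelled data

### 4.1 Testing conditional independence in PU data

We begin with the main theorem.

**Theorem 1 (Validity of the surrogate).** *PU data obeying (3) satisfy*

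$$X\perp\!\!\!\perp Y\mid\mathbf Z\iff X\perp\!\!\!\perp S_P\mid\mathbf Z.$$

*Proof.* Only positives are labelled, so (3) gives $p(\mathbf x,s_P^+)=c\,p(\mathbf x,y^+)$. Summing out the features other than $X$ and $\mathbf Z$, and dividing by $p(x,\mathbf z)$, we get

$$p(s_P^+|x,\mathbf z)=c\,p(y^+|x,\mathbf z).\tag{4}$$

Since $c>0$, one of these two posteriors is a function of $\mathbf z$ alone exactly when the other is. ∎

Taking $X=\mathbf X\setminus\mathbf Z$ shows that $Y$ and $S_P$ have the same Markov blankets, with no faithfulness or positivity assumption. The proof also covers continuous features: read (4) as an almost sure identity between conditional probabilities, obtained by the tower property.

### 4.2 Power of the test in PU data

Validity does not tell us how easily a dependence is detected. That is governed by the function

$$\kappa_c(t)=\frac{c(1-t)}{1-ct},\qquad 0\le t\le1,$$

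which decreases strictly from $c$ to $0$.

**Theorem 2 (Loss of power).** *For PU data obeying (3), if $X\not\perp\!\!\!\perp Y\mid\mathbf Z$ then*

$$I(X;S_P|\mathbf Z)\le c\,I(X;Y|\mathbf Z)<I(X;Y|\mathbf Z).$$

*Proof.* Put $a=p(y^+|x,\mathbf z)$ and $b=p(y^+|\mathbf z)$. By (4) and its average over $x$, the corresponding probabilities for $S_P$ are $ca$ and $cb$. Substituting $ct$ for the variable of integration in (2) gives

$$d(ca,cb)=\int_{\min(a,b)}^{\max(a,b)}\kappa_c(t)\,\frac{|a-t|}{t(1-t)}\,dt.\tag{5}$$

As $\kappa_c\le c$, we have $d(ca,cb)\le c\,d(a,b)$, and (1) gives the first inequality. Dependence means that $a\ne b$ for some $(x,\mathbf z)$, so $I(X;Y|\mathbf Z)>0$ by (2). The second inequality follows because $c<1$. ∎

Theorem 3 of [7] asserts that $\lambda_{G(X;S_P|\mathbf Z)}=\kappa_P\,\lambda_{G(X;Y|\mathbf Z)}$, where

$$\kappa_P=\frac{1-p(y^+)}{p(y^+)}\,\frac{p(s_P^+)}{1-p(s_P^+)}.$$

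Since $p(s_P^+)=c\,p(y^+)$, this factor is $\kappa_c(p(y^+))$. Equation (5) shows that $\kappa_c$ should instead be evaluated near the class probability *within each stratum* $\mathbf z$. Write $\lambda_{\mathbf z}=2Np(\mathbf z)I(X;Y|\mathbf Z=\mathbf z)$, so that $\lambda_{G(X;Y|\mathbf Z)}=\sum_{\mathbf z}\lambda_{\mathbf z}$.

**Theorem 3 (Correction factor, amended).** *For PU data obeying (3), let*

$$\delta=\max_{x,\mathbf z}\big|p(y^+|x,\mathbf z)-p(y^+|\mathbf z)\big|,\qquad \Delta=\max_{x,\mathbf z}\big|p(y^+|x,\mathbf z)-p(y^+)\big|.$$

*Then*

$$\Big|\lambda_{G(X;S_P|\mathbf Z)}-\sum_{\mathbf z}\kappa_c\big(p(y^+|\mathbf z)\big)\lambda_{\mathbf z}\Big|\le\frac{c\,\delta}{1-c}\,\lambda_{G(X;Y|\mathbf Z)},\tag{6}$$

$$\Big|\lambda_{G(X;S_P|\mathbf Z)}-\kappa_P\,\lambda_{G(X;Y|\mathbf Z)}\Big|\le\frac{c\,\Delta}{1-c}\,\lambda_{G(X;Y|\mathbf Z)}.\tag{7}$$

*Proof.* On $[0,1]$ we have $|\kappa_c'(t)|=c(1-c)/(1-ct)^2\le c/(1-c)$. Every $t$ in the integral (5) is within $\delta$ of $b$, so

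$$|d(ca,cb)-\kappa_c(b)\,d(a,b)|\le\frac{c\,\delta}{1-c}\,d(a,b).$$

Multiplying by $2Np(x,\mathbf z)$ and summing gives (6). Every value of $a$ is within $\Delta$ of $p(y^+)$. So is $b$, being an average of such values, and hence so is every $t$ between $a$ and $b$. The same argument with $\kappa_c(p(y^+))$ in place of $\kappa_c(b)$ gives (7). ∎

Power analysis usually considers local alternatives, where $c$ is fixed, $\delta\to0$ and $\lambda_{G(X;Y|\mathbf Z)}$ stays bounded. The error in (6) then vanishes. If $\mathbf Z$ is empty or independent of $Y$, then $\Delta=\delta$, and (7) recovers the factor $\kappa_P$ of [7, 9] in the limit.

## 5 Markov blanket discovery in semi-supervised data

Each of the two surrogates defines a PU problem, so no further calculation is needed.

**Theorem 4 (Validity of both surrogates).** *In SS data, the statements $X\perp\!\!\!\perp Y\mid\mathbf Z$, $X\perp\!\!\!\perp S_P\mid\mathbf Z$ and $X\perp\!\!\!\perp S_N\mid\mathbf Z$ are equivalent.*

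**Theorem 5 (Loss of power for both surrogates).** *In SS data with $X\not\perp\!\!\!\perp Y\mid\mathbf Z$, both $I(X;S_P|\mathbf Z)$ and $I(X;S_N|\mathbf Z)$ are strictly smaller than $I(X;Y|\mathbf Z)$.*

**Theorem 6 (Correction factors, amended).** *In SS data, (6) and (7) hold for $S_P$ with $c=c_P$. They hold for $S_N$ with $c=c_N$, with $y^-$ in place of $y^+$, and with $\kappa_N=\kappa_{c_N}(p(y^-))$ in place of $\kappa_P$.*

*Proof of Theorems 4–6.* The variable $S_P$ marks only positives and obeys (3) with $c=c_P$. After exchanging the two classes, the same is true of $S_N$ with $c=c_N$. Apply Theorems 1–3 to each. ∎

## 6 Exploring the correction factor: when the class prior is not enough

We return to Table 1, where $p(y^+)=1/2$ and $c=1/2$. Here $\kappa_c(t)=(1-t)/(2-t)$ and $\kappa_P=1/3$. Only the stratum $z=1$ contributes to either mutual information, and in that stratum the variable $t$ in (5) lies in $[3/4-\varepsilon,\,3/4+\varepsilon]$. Hence

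$$\kappa_c\big(\tfrac34+\varepsilon\big)\le\frac{\lambda_{G(X;S_P|Z)}}{\lambda_{G(X;Y|Z)}}\le\kappa_c\big(\tfrac34-\varepsilon\big)<\kappa_c\big(\tfrac12\big)=\kappa_P.$$

The equality asserted in Theorems 3 and 6 of [7] therefore fails for every $0<\varepsilon<1/4$. It also fails as an asymptotic statement, because the ratio tends to $\kappa_c(3/4)=1/5$ as $\varepsilon\to0$. In this limit, matching the supervised test takes five times as much data, whereas $\kappa_P$ predicts three times.

The choice between surrogates is affected too. Suppose that negatives in the same network are labelled with probability $c_N=2/5$. Then $\kappa_N=1/4<\kappa_P$, so Corollary 1 of [7] selects $S_P$. But the argument above, with the classes exchanged, shows that the ratio for $S_N$ tends to $\kappa_{2/5}(1/4)=1/3>1/5$. For small $\varepsilon$, it is $S_N$ that has the larger non-centrality parameter.

## 7 Conclusions and future work

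The main theorem of Sechidis & Brown follows directly from the fact that labelling rescales the class posterior. Carrying the same rescaling through one integral proves the strict loss of power and measures it. Their formula for that loss cannot be proved as stated, because the factor varies with $p(y^+|\mathbf z)$.

By (4), $p(y^+|\mathbf z)=p(y^+)\,p(s_P^+|\mathbf z)/p(s_P^+)$, so the factors in (6) can be estimated from PU data once $p(y^+)$ is known. Whether using them improves blanket discovery on benchmark networks remains to be tested.

## References

1. Agresti, A.: Categorical Data Analysis, 3rd edn. Wiley (2013)
2. Assakul, K., Proctor, C.H.: Testing independence in two-way contingency tables with data subject to misclassification. Psychometrika 32, 67–76 (1967)
3. Bross, I.: Misclassification in 2 × 2 tables. Biometrics 10, 478–486 (1954)
4. Elkan, C., Noto, K.: Learning classifiers from only positive and unlabeled data. In: ACM SIGKDD (2008)
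5. Neuhaus, J.M.: Bias and efficiency loss due to misclassified responses in binary regression. Biometrika 86, 843–855 (1999)
6. Redundancy as insurance: Supervised feature selection for doubly incomplete multi-view multi-label data. Preprint, arXiv:2612.10475 (2026)
7. Sechidis, K., Brown, G.: Markov blanket discovery in positive-unlabelled and semi-supervised data. In: ECML/PKDD. Springer (2015)
8. Sechidis, K., Brown, G.: Simple strategies for semi-supervised feature selection. Machine Learning 107, 357–395 (2018)
9. Sechidis, K., Calvo, B., Brown, G.: Statistical hypothesis testing in positive unlabelled data. In: ECML/PKDD, pp. 66–81. Springer (2014)
10. Wedderburn, R.W.M.: Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. Biometrika 61, 439–447 (1974)
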